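# Limits on the smoothness of exact penalty functions for minimization over convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract** For a $C^2$ objective with bounded Hessian on a closed convex subset of $\mathbb R^n$, Li and Peng constructed a $C^1$ exact penalty function: an unconstrained objective with the same local minimizers, global minimizers, and stationary points. We show that in general no $C^2$ function has these three properties, and we find two sharp thresholds. First, for every $n\ge4$ there is a compact convex set on which the set of local minimizers of $-\|x\|^2$ is not that of any twice differentiable function on $\mathbb R^n$. For $n\le 3$ and $k\ge2$, every $C^k$ objective on a compact convex set has a $C^k$ exact penalty function. Second, let the feasible set be a box, a ball, or any other compact convex semialgebraic set with nonempty interior, and let $k\ge 2$. Then all $C^k$ objectives have $C^2$ exact penalty functions if and only if $k\ge n-1$. The objectives in our counterexamples are nonconvex.

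## 1 Introduction

Let $X\subset\mathbb R^n$ be nonempty, closed, and convex, and let $f\in C^2(\mathbb R^n)$. We study unconstrained reformulations of

$$\min_{x\in X} f(x). \tag{1}$$

A point $x\in X$ is *stationary* for (1) if $\nabla f(x)^T(y-x)\ge0$ for all $y\in X$. We call a differentiable function $P:\mathbb R^n\to\mathbb R$ an *exact penalty function* for (1) if it has the following properties.

- **(L)** The local minimizers of $P$ on $\mathbb R^n$ are exactly the local minimizers of (1).
- **(G)** The global minimizers of $P$ on $\mathbb R^n$ are exactly the global minimizers of (1).
- **(S)** The zeros of $\nabla P$ are exactly the stationary points of (1).

Write $\Pi_X$ for the projection onto $X$ and put $H_\alpha(x)=\Pi_X(x-\alpha\nabla f(x))$ for $\alpha>0$. Li and Peng [10] subtracted Fukushima's regularized gap function [7] from $f$ and obtained

$$P_\alpha(x)=f(x)+\nabla f(x)^T(H_\alpha(x)-x)+\frac1{2\alpha}\|H_\alpha(x)-x\|^2. \tag{2}$$

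If $\alpha\|\nabla^2f\|<1$ everywhere, then $P_\alpha$ is $C^1$ and satisfies (L), (G), and (S) [10, Theorems 3 and 11]. For quadratic $f$, its gradient is Lipschitz by [10, Lemma 1].

Classical second-order methods ask for one more derivative. The known obstructions to smoothness concern penalty functions of a particular form. Adding to $f$ a nonnegative differentiable term that vanishes on $X$ cannot preserve a solution at which $\nabla f\neq0$ (see [2]), but (2) and the differentiable penalty functions in [4] escape this argument. The function (2), now studied as the forward-backward envelope, is known not to be $C^2$ in general. It is twice differentiable at a stationary point under additional second-order assumptions [14, 15]. These results leave open whether some other construction always gives a $C^2$ function.

We prove that none does. We make no assumption on the form of $P$ or on how it is computed, and we know of no earlier obstruction to $C^2$ exact penalization of this generality. There are three examples.

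1. For $n\ge4$ and $f(x)=-\|x\|^2$, there is a compact convex $X$ for which no twice differentiable function satisfies (L). So the Lipschitz gradient of $P_\alpha$ cannot be improved to a differentiable one (Theorem 3).
2. For $n\ge4$ and $X$ a full-dimensional box, ball, or ice-cream cone, there is $f\in C^{n-2}$ for which no $C^2$ function satisfies (G) and (S) (Theorem 6). These are the three sets treated explicitly in [10].
3. For $n\ge5$ and $X$ any full-dimensional polytope, there is $f\in C^{n-3}$ for which no $C^2$ function satisfies (L) (Theorem 7).

All these objectives have bounded Hessians, so the results of [10] apply to them. The bounds $n\ge 4$ in the first example and $n-2$ in the second cannot be improved for compact sets. Indeed, if $X$ is compact and $f\in C^k$ with $k\ge2$, then a $C^k$ exact penalty function exists when $n\le3$, and also when $X$ is semialgebraic and $k\ge n-1$. Thus, on a box in $\mathbb R^{100}$, every $C^{99}$ objective has a $C^{99}$ exact penalty function, while some $C^{98}$ objective has none of class $C^2$.

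Our starting point is Whitney's function that is not constant on a connected set of critical points [16]; see [9, 12] for smoother versions. Dimension four is also where Sard's theorem begins to fail for distance functions [6, 13], and the problem of prescribing the critical set of a smooth function is studied in [8]. Sard's theorem does not yield our examples, since it would require $P\in C^n$. In the second and third examples the data are themselves at least $C^2$. There the obstruction comes from many small changes of the active constraints, and arranging these changes is the main new step.

Section 2 sets up a Whitney-type construction. Section 3 treats quadratic objectives, and Sect. 4 treats simple feasible sets. The matching existence results are in Sect. 5, and Sect. 6 lists what remains open.

## 2 Staircase functions

A statement holds *near* a set if it holds on an open neighborhood of that set. We write $\|u\|_k$ for the supremum of the absolute values of the partial derivatives of $u$ of order at most $k$. The letter $C$ denotes constants that do not depend on the level $j$ introduced below.

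Fix $\vartheta\in C^\infty(\mathbb R,[0,1])$ with $\vartheta=0$ on $(-\infty,-\frac14]$ and $\vartheta=1$ on $[\frac14,\infty)$. For $d\ge2$, let $Q=[-1,1]^d$, let $e$ be the first unit vector, and put $\theta(z)=\vartheta(z_1)$.

Take integers $\ell\ge3$ and $2\le N\le(\ell-1)^d$. Cut $Q$ into $(\ell-1)^d$ equal cubes, choose $N$ of their centers $c_1,\dots,c_N$, and put $T_iz=c_i+z/\ell$. The small cubes $T_iQ$ are pairwise disjoint and lie in $\operatorname{int}Q$. We join them in series by polygonal paths:

- $W_0$ runs from $-e$ to $T_1(-e)$;
- $W_i$ runs from $T_ie$ to $T_{i+1}(-e)$ for $0<i<N$;
- $W_N$ runs from $T_Ne$ to $e$.

The path $W_i$ has *label* $i/N$. If $d\ge3$ and $N<(\ell-1)^d$, we may use one more center for a *spare cube* $T_0Q$. In that case we add a path with label $0$ from $-e$ to $T_0(-e)$ and a path with label $1$ from $T_0e$ to $e$.

We require that paths with different labels be disjoint, and that each path, apart from its endpoints, lie in $\operatorname{int}Q$ and outside all the small cubes. For $d\ge3$ the paths can be chosen one at a time, because a connected open set stays connected when finitely many segments are removed. For $d=2$, number the squares row by row from left to right. Join neighbors by horizontal segments, return to the start of the next row through the gap between rows, and lead $W_0$ and $W_N$ along the left and right margins.

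Choose $\theta_1\in C^\infty(\mathbb R^d,[0,1])$ such that

$$\theta_1=\begin{cases}\theta&\text{near }\mathbb R^d\setminus\operatorname{int}Q,\\ (i-1+\theta\circ T_i^{-1})/N&\text{near }T_iQ,\quad 1\le i\le N,\\ \theta\circ T_0^{-1}&\text{near the spare cube, if there is one},\\ \text{the label}&\text{near each path}.\end{cases}\tag{3}$$

These finitely many prescriptions agree near every point common to two of the closed sets involved, so a partition of unity gives such a function.

For a word $\omega\in\{1,\dots,N\}^j$, write $|\omega|=j$, $T_\omega=T_{\omega_1}\circ\cdots\circ T_{\omega_j}$, and $t_\omega=\sum_{i=1}^j(\omega_i-1)N^{-i}$. The empty word is allowed. The images under $T_\omega$ of $Q$, of the paths, and of $T_0Q$ are the *cells*, *wires*, and *spare cubes of level* $j$. Put $\theta_0=\theta$ and

$$\theta_{j+1}=\theta_j+N^{-j}\sum_{|\omega|=j}(\theta_1-\theta)\circ T_\omega^{-1}. \tag{4}$$

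Let $Q_*\subset\operatorname{int}Q$ be a compact set containing all the small cubes and the support of $\theta_1-\theta$. The compact sets $Y_j=\bigcup_{|\omega|=j}T_\omega Q_*$ decrease with $j$, and $Y_{j+1}$ meets no wire or spare cube of level $j$.

**Lemma 1** *The functions $\theta_j$ take values in $[0,1]$ and have the following properties.*

1. *If $|\omega|=j$, then near $T_\omega Q$,*
$$\theta_j=t_\omega+N^{-j}\theta\circ T_\omega^{-1},\qquad\theta_{j+1}=t_\omega+N^{-j}\theta_1\circ T_\omega^{-1}.$$
2. *For each $k\ge0$, $\|\theta_{j+1}-\theta_j\|_k\le C(\ell^k/N)^j$. Hence $\theta_j$ converges uniformly to a function $\theta_\infty$, and the convergence is in $C^k$ if $\ell^k<N$.*
3. *Near each wire and spare cube of level $j$, all $\theta_i$ with $j<i\le\infty$ equal $\theta_{j+1}$. In particular, they are constant near each wire of level $j$.*

*Proof* The terms of the sum in (4) are supported in disjoint cells. This gives statement 2 and, by induction with (3), statement 1 and the bounds $0\le\theta_j\le1$. For $i>j$, the difference $\theta_{i+1}-\theta_i$ is supported in $Y_{j+1}$, which gives statement 3. □

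We call a continuous function $h:\mathbb R^d\to[0,1]$ a *staircase function* if it is constant near each wire, $h(e)=1$, and $h(T_\omega(-e))=t_\omega$ for all $\omega$. By Lemma 1, $\theta_\infty$ is a staircase function.

Let $K\subset Q$ be the closure of the union of all wires. For a function $p$ on $Q$, put

$$D_\omega p=p(T_\omega e)-p(T_\omega(-e)).$$

If $p$ is constant on each wire of level $|\omega|$, then telescoping gives

$$D_\omega p=\sum_{i=1}^N D_{\omega i}\,p. \tag{5}$$

The next lemma lets us reach a contradiction from local minimizers alone.

**Lemma 2** *Let $h$ be a staircase function, and let $A:\mathbb R^d\to\mathbb R^m$ and $P:\mathbb R^m\to\mathbb R$ be continuous. Suppose that $P\circ A$ is constant on each wire and $D_\omega(P\circ A)=0$ for all $\omega$. Then the equivalence*

$$A(z)\text{ is a local minimizer of }P\iff z\text{ is a local minimizer of }h \tag{6}$$

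*fails for some $z\in K$.*

*Proof* By induction on $|\omega|$, the function $P\circ A$ takes the same value at all points $T_\omega(\pm e)$. Every wire contains such a point, so $P\circ A$ is constant on $K$.

Let $z_-$ and $z_+$ be the fixed points of $T_1$ and $T_N$. Then $z_-=\lim_jT_1^j(-e)\in K$ and $h(z_-)=0$, so $z_-$ minimizes $h$. The points

$$z^j=T_1^jz_+=\lim_{i\to\infty}T_1^jT_N^i(-e)$$

lie in $K$ and tend to $z_-$. None of them is a local minimizer of $h$, because $h(T_1^jT_N^i(-e))=N^{-j}(1-N^{-i})$ increases strictly with $i$.

If (6) held on $K$, then $A(z_-)$ would minimize $P$ on an open neighborhood of $A(z_-)$. For large $j$, the point $A(z^j)$ lies in that neighborhood and has the same value of $P$. It is therefore a local minimizer of $P$, contrary to (6). □

## 3 Quadratic objective functions

Our first example is a small perturbation of the unit ball.

**Theorem 3** *Let $n\ge4$ and $f(x)=-\|x\|^2$. For every sufficiently small $\epsilon>0$ there is a compact convex set $X\subset\mathbb R^n$, lying between the balls about the origin of radii $(1+\epsilon)^{-1/2}$ and $1$, such that no twice differentiable function satisfies* (L).

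*Proof* Use Sect. 2 with $d=n-1$, $\ell=4$, $N=16\le3^d$, and no spare cube. Put $h=\theta_\infty$. Since $N=\ell^2$, Lemma 1 gives $\nabla^2\theta_{j+1}=(\nabla^2\theta_1)\circ T_\omega^{-1}$ on each cell $T_\omega Q$ of level $j$. Outside these cells, $\theta_{j+1}=\theta_j$. So the Hessians of the $\theta_j$ are uniformly bounded. As $\theta_j\to h$ in $C^1$, the gradient of $h$ is Lipschitz.

Take $\chi\in C_c^\infty(\mathbb R^d,[0,1])$ equal to $1$ near $Q$. For $x=(z,y)\in\mathbb R^d\times\mathbb R$, put

$$R(x)=\|x\|^2(\chi h)(z/y)\quad\text{if }y>0,\qquad R(x)=0\quad\text{if }y\le0.$$

The function $R$ vanishes near every nonzero point with $y\le0$. Its gradient is locally Lipschitz away from the origin and positively homogeneous of degree one, hence Lipschitz on $\mathbb R^n$. Therefore $\|x\|^2+\epsilon R(x)$ is convex for small $\epsilon$. Define

$$X=\{x:\|x\|^2+\epsilon R(x)\le1\}.$$

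This set lies between the two balls because $0\le R(x)\le\|x\|^2$.

The ray through $(z,1)$ meets $\partial X$ at

$$A(z)=\frac{(z,1)}{\sqrt{(1+\|z\|^2)(1+\epsilon\chi(z)h(z))}},$$

and $f(A(z))=-1/(1+\epsilon h(z))$ near $Q$. The points of $X$ close to $A(z)$ have the form $\lambda A(z')$ with $0<\lambda\le1$ and $z'$ close to $z$, and $f(\lambda A(z'))\ge f(A(z'))$. Consequently, for $z\in Q$, the point $A(z)$ is a local minimizer of (1) if and only if $z$ is a local minimizer of $h$.

Suppose that $P$ is twice differentiable and satisfies (L). Then (6) holds on $Q$. Every point of a wire is a local minimizer of $h$, so continuity of $\nabla P$ gives $\nabla P(A(z))=0$ for all $z\in K$. Since $A$ is locally Lipschitz, $p=P\circ A$ has derivative zero along each wire and is constant on it.

We claim that $D_\omega p=0$ for all $\omega$. Otherwise (5) gives a number $c>0$ and nested cells $T_{\omega^j}Q$, with $|\omega^j|=j$ for $j\ge|\omega|$, such that

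$$|D_{\omega^j}p|\ge c\,16^{-j}. \tag{7}$$

These cells shrink to a point $z\in K$. Put $x=A(z)$. If $x'\to x$ through zeros of $\nabla P$, then $\nabla^2P(x)(x'-x)=o(\|x'-x\|)$, and Taylor's formula gives $P(x')-P(x)=o(\|x'-x\|^2)$. The points $A(T_{\omega^j}(\pm e))$ are zeros of $\nabla P$ within distance $C4^{-j}$ of $x$. Hence $D_{\omega^j}p=o(16^{-j})$, contrary to (7).

This proves the claim, and Lemma 2 now contradicts (6). □

## 4 Boxes, balls, and cones

Theorem 3 uses a feasible set whose boundary is not $C^2$. For simple sets we need another mechanism.

Let $P$ be $C^2$, and let $\mu$ be the modulus of continuity of $\nabla^2P$ on a closed ball. If $x$ and $x'$ are zeros of $\nabla P$ in that ball, then

$$|P(x')-P(x)|\le\mu(\|x'-x\|)\,\|x'-x\|^2. \tag{8}$$

Indeed, by Rolle's theorem the second derivative of $t\mapsto P(x+t(x'-x))$ vanishes somewhere in $[0,1]$. Its absolute value on $[0,1]$ is therefore bounded by the right side of (8).

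Constrained stationary points obey no such estimate. For $a>0$, the function $2ay-y^2$ on $y\ge0$ has the stationary points $0$ and $a$, whose values differ by $a^2$. We shall build an objective that climbs from $0$ to $1$ through arbitrarily small jumps of this kind, linked by paths of stationary points. By (8), a $C^2$ function cannot follow it.

The first lemma divides the step $\theta$ into many jumps at a moderate cost in $C^k$ norm.

**Lemma 4** *Let $k\ge2$, $d=k+1$, and $N\ge2$. For each $j\ge1$ there are $h_j,a_j\in C^\infty(\mathbb R^d,[0,1])$ and a set $\Sigma_j\subset Q$ of $L_j\ge N^j$ points with the following properties.*

1. *The functions $h_j-\theta$ and $a_j$ have compact support in $\operatorname{int}Q$, and*
$$\|h_j-\theta\|_k\le C2^j,\qquad \|a_j\|_k\le CL_j^{-1/2}.$$
2. *Near each point of $\Sigma_j$, the function $h_j$ is constant and $a_j^2=1/L_j$.*
3. *Let $p,q:Q\to\mathbb R$. Suppose that $p$ is constant on every segment in $Q$ near which $h_j$ is constant, that $q$ is constant on every segment in $Q$ near which $h_j+a_j^2$ is constant, and that $p=q$ wherever $a_j=0$. Then*
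$$p(e)-p(-e)=\sum_{z\in\Sigma_j}\bigl(q(z)-p(z)\bigr).$$

*Proof* Use Sect. 2 in dimension $k$ without a spare cube, and mark the resulting objects with primes. Take $N'=(\ell'-1)^k$, with $\ell'$ so large that $N'\ge N$ and $(\ell')^k\le2N'$. Put $L_j=(N')^j$. Choose three smooth functions with values in $[0,1]$:

- $\chi$ has compact support in $\operatorname{int}Q'$, and equals $1$ near all $T_i'Q'$ and near the segment from $-e'/2$ to $e'/2$;
- $\kappa$ has compact support in $(-1,1)$ and equals $1$ near $[0,\frac12]$;
- $\beta$ has compact support in $(0,1)$ and equals $1$ near $\frac12$.

Write $z=(w,s)\in\mathbb R^k\times\mathbb R$, so that $\theta(z)=\theta'(w)$ and $e=(e',0)$. Define

$$h_j(w,s)=(1-\kappa(s))\,\theta'(w)+\kappa(s)\Big[\theta_j'(w)-\frac{\beta(s)^2}{L_j}\sum_{|\nu|=j}(\chi\theta')\big((T'_\nu)^{-1}w\big)\Big],$$

$$a_j(w,s)=L_j^{-1/2}\chi(w)\beta(s).$$

By statement 1 of Lemma 1, the bracket lies in $[0,1]$. By statement 2 of that lemma, $\|\theta_j'-\theta'\|_k\le C2^j$. The terms of the sum have disjoint supports, and $(\ell')^{jk}/L_j\le2^j$. This proves property 1.

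Fix $\nu$ with $|\nu|=j$ and write $w=T'_\nu\xi$. Near $T'_\nu Q'\times[0,\frac12]$ we have

$$h_j=t'_\nu+\frac{\theta'(\xi)\,\bigl(1-\chi(\xi)\beta(s)^2\bigr)}{L_j},\qquad a_j^2=\frac{\beta(s)^2}{L_j}. \tag{9}$$

Put $\zeta(\lambda,s)=(T'_\nu(\lambda e'),s)$ and $z_\nu=\zeta(\frac12,\frac12)$. Let $\Sigma_j$ consist of the $L_j$ points $z_\nu$. Property 2 follows from (9), as does the following table.

| Segment | Near the segment | Consequence near the segment |
|---|---|---|
| $\zeta(-1,0)$ to $\zeta(-\frac12,\frac12)$ | $\theta'(\xi)=0$ | $h_j=t'_\nu$ |
| $\zeta(-\frac12,\frac12)$ to $z_\nu$ | $\chi(\xi)=\beta(s)=1$ | $h_j=t'_\nu$ |
| $z_\nu$ to $\zeta(\frac12,0)$ | $\theta'(\xi)=\chi(\xi)=1$ | $h_j+a_j^2=t'_\nu+1/L_j$ |
| $\zeta(\frac12,0)$ to $\zeta(1,0)$ | $\theta'(\xi)=1,\ \beta(s)=0$ | $h_j=t'_\nu+1/L_j$ and $a_j=0$ |

For $p$ and $q$ as in property 3, the first two rows give $p(\zeta(-1,0))=p(z_\nu)$, and the last two give $p(\zeta(1,0))=q(z_\nu)$. Thus $D'_\nu\,p(\cdot,0)=q(z_\nu)-p(z_\nu)$.

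For $s$ near $0$ we have $h_j(w,s)=\theta_j'(w)$. So $p(\cdot,0)$ is constant on each primed wire of level less than $j$. Repeated use of (5) now gives property 3. □

We next place a copy of this construction in every spare cube of positive level.

**Lemma 5** *Let $k\ge2$ and $d=k+1$. For a suitable choice of the data in Sect. 2, there are a staircase function $h\in C^k(\mathbb R^d)$ and a function $a\in C^k(\mathbb R^d,[0,1])$, supported in $Q$, with the following property.*

*Let $A,B:\mathbb R^d\to\mathbb R^m$ be locally Lipschitz, with $\|A-B\|\le Ca$ on $Q$ for some constant $C$. Let $P\in C^2(\mathbb R^m)$ satisfy, for all $z\in Q$,*

$$\begin{aligned}\nabla P(A(z))&=0&&\text{if }h\text{ is constant near }z,\\ \nabla P(B(z))&=0&&\text{if }h+a^2\text{ is constant near }z.\end{aligned}\tag{10}$$

*Then $P\circ A$ is constant on each wire, and $D_\omega(P\circ A)=0$ for all $\omega$.*

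*Proof* Choose $\ell$ so large that $N:=4\ell^k<(\ell-1)^{k+1}$, and use Sect. 2 with a spare cube. Then $\theta_\infty\in C^k$. With $U_\omega=T_\omega\circ T_0$ and the functions from Lemma 4, put

$$h=\theta_\infty+\sum_{j\ge1}N^{-j}\sum_{|\omega|=j}(h_j-\theta)\circ U_\omega^{-1},\qquad a=\sum_{j\ge1}N^{-j/2}\sum_{|\omega|=j}a_j\circ U_\omega^{-1}.$$

The spare cubes $U_\omega Q$ are pairwise disjoint. The $j$th terms of the two series therefore have $C^k$ norms at most

$$CN^{-j}\ell^{jk}2^j=C2^{-j}\qquad\text{and}\qquad CN^{-j/2}\ell^{jk}L_j^{-1/2}\le C4^{-j},$$

respectively. So $h$ and $a$ are $C^k$.

The terms of level greater than $j$ are supported in $Y_{j+1}$. Each of the finitely many other terms has compact support in the interior of its own spare cube. Hence $h=\theta_\infty$ near each wire. Likewise, by (3) and Lemma 1, for $|\omega|=j\ge1$ we have

$$h=t_\omega+N^{-j}h_j\circ U_\omega^{-1},\qquad a^2=N^{-j}a_j^2\circ U_\omega^{-1}\qquad\text{near }U_\omega Q. \tag{11}$$

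It follows that $h$ and $a$ take values in $[0,1]$ and that $h$ is a staircase function.

Put $p=P\circ A$ and $q=P\circ B$. By (10) and the Lipschitz property, $p$ is constant on every segment in $Q$ near which $h$ is constant. In particular, it is constant on each wire. In the same way, $q$ is constant on every segment in $Q$ near which $h+a^2$ is constant. Also $p=q$ wherever $a=0$ in $Q$.

Let $|\omega|=j\ge1$. By (11), Lemma 4 applies to $p\circ U_\omega$ and $q\circ U_\omega$. Using the two wires attached to the spare cube, we obtain

$$D_\omega p=p(U_\omega e)-p(U_\omega(-e))=\sum_{z\in U_\omega\Sigma_j}\bigl(P(B(z))-P(A(z))\bigr).$$

Near each of these $L_j$ points, $h$ is constant and $a^2=N^{-j}/L_j$. By (10), both $A(z)$ and $B(z)$ are zeros of $\nabla P$. Applying (8) on a ball containing $A(Q)\cup B(Q)$ gives

$$|D_\omega p|\le\varepsilon_jN^{-j},\qquad\text{where }\varepsilon_j=C^2\mu(CN^{-j/2})\to0.$$

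Finally, let $\omega$ be any word and let $j>|\omega|$. By (5), $D_\omega p$ is a sum of $N^{j-|\omega|}$ increments of level $j$. Thus $|D_\omega p|\le\varepsilon_jN^{-|\omega|}$, and letting $j\to\infty$ gives $D_\omega p=0$. □

We say that $X$ has a *corner of order* $c$ if there is a $C^\infty$ diffeomorphism $\Psi$ of $\mathbb R^n$ onto an open set $O\subset\mathbb R^n$ such that

$$\Psi(\mathbb R^{n-c}\times\mathbb R_+^c)=O\cap X.$$

Every closed convex semialgebraic set $X\ne\mathbb R^n$ with nonempty interior has a corner of order one. Its boundary is locally the graph of a semialgebraic function, and such a function is $C^\infty$ on a dense open set [3]. This covers boxes, balls, and ice-cream cones. For $n\ge2$, a full-dimensional polytope also has a corner of order two, because exactly two facets meet along each $(n-2)$-dimensional face.

To transfer a model function $F\in C^k(\mathbb R^n)$ to $X$, take $\rho\in C_c^\infty(\mathbb R^n,[0,1])$ equal to $1$ near $[-1,1]^n$, and put

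$$f=(\rho F)\circ\Psi^{-1}\ \text{ on }O,\qquad f=0\ \text{ elsewhere}. \tag{12}$$

Then $f$ is $C^k$ and has compact support. A point of $[-1,1]^n$ is stationary, or a local minimizer, for $F$ on $\mathbb R^{n-c}\times\mathbb R_+^c$ if and only if its image under $\Psi$ has the same property for (1).

**Theorem 6** *Let $n\ge4$, and suppose that $X$ has a corner of order one. Then there is $f\in C^{n-2}(\mathbb R^n)$ with compact support such that no $C^2$ function satisfies both* (G) *and* (S).

*Proof* Take $h$ and $a$ from Lemma 5 with $k=n-2$. For $(z,y)\in\mathbb R^{n-1}\times\mathbb R$, put

$$E(z,y)=h(z)+2a(z)y-y^2=h(z)+a(z)^2-(y-a(z))^2.$$

Let $F=\max\{E,0\}^{k+1}$, and define $f$ by (12). Then $F$ is $C^k$, $f\ge0$, and $\nabla F$ is everywhere a nonnegative multiple of $\nabla E$. Put $A(z)=\Psi(z,0)$ and $B(z)=\Psi(z,a(z))$, so that $\|A-B\|\le Ca$ on $Q$.

Let $z\in Q$. If $h$ is constant near $z$, then $\nabla E(z,0)=(0,2a(z))$, so $A(z)$ is stationary for (1). If $h+a^2$ is constant near $z$, then $\nabla E(z,a(z))=0$, so $B(z)$ is stationary.

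Thus any $C^2$ function $P$ satisfying (S) satisfies (10). Lemma 5, applied to the empty word, gives $P(A(e))=P(A(-e))$. But $f(A(-e))=0$ and $f(A(e))=1$, so $A(-e)$ is a global minimizer of (1) and $A(e)$ is not. Hence (G) fails. □

With two constraints, both ends of each jump can be made local minimizers.

**Theorem 7** *Let $n\ge5$, and suppose that $X$ has a corner of order two. Then there is $f\in C^{n-3}(\mathbb R^n)$ with compact support such that no $C^2$ function satisfies* (L).

*Proof* Take $h$ and $a$ from Lemma 5 with $k=n-3$. For $(z,u,v)\in\mathbb R^{n-2}\times\mathbb R^2$, put

$$F(z,u,v)=h(z)+2\Big(u+\frac v2-a(z)\Big)^2+\frac{v^2}2+4uv, \tag{13}$$

and define $f$ by (12). Expanding the squares shows that also

$$F(z,u,v)=h(z)+a(z)^2+(v-a(z))^2+u\,(2u+6v-4a(z)). \tag{14}$$

Put $A(z)=\Psi(z,a(z),0)$ and $B(z)=\Psi(z,0,a(z))$. Again $\|A-B\|\le Ca$ on $Q$. Suppose that $P\in C^2$ satisfies (L).

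By (13), $F(z,u,v)\ge h(z)$ for $u,v\ge0$, with equality at $(u,v)=(a(z),0)$. So (6) holds on $Q$, and the first line of (10) follows.

For the second line, let $h+a^2$ be constant near $z\in Q$. There are three cases.

- If $a(z)>0$, then the last factor in (14) is positive near $(z,0,a(z))$. So $B(z)$ is a local minimizer of (1), and $\nabla P(B(z))=0$.
- If $z$ is a limit of points where $a>0$, then $\nabla P(B(z))=0$ by the first case and continuity.
- Otherwise $a=0$ near $z$. Then $h$ is constant near $z$ and $B(z)=A(z)$, so the first line of (10) applies.

Lemmas 5 and 2 now contradict (6). □

Additional variables do not remove the obstruction if they depend on $x$ in a Lipschitz way.

**Corollary 8** *Let $f$ and $X$ be as constructed in Theorem 3 or Theorem 7, and let $\Lambda:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz. There is no $P\in C^2(\mathbb R^m)$ such that, for every $x\in X$, the point $\Lambda(x)$ is a local minimizer of $P$ if and only if $x$ is a local minimizer of* (1).

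*Proof* Replace $A$ and $B$ by $\Lambda\circ A$ and $\Lambda\circ B$ in the parts of the two proofs that involve $P$. These maps are locally Lipschitz, and the bound $\|A-B\|\le Ca$ is preserved. □

For a box, the multipliers at a stationary point are the positive and negative parts of $\nabla f(x)$, which are Lipschitz in $x$. So in the example of Theorem 7, no $C^2$ augmented Lagrangian has as its local minimizers exactly the local solutions paired with their multipliers. The Lipschitz assumption cannot be weakened to Hölder continuity of order $\frac12$. On $X=\mathbb R^n_+$, the map $\Lambda(x)=(\sqrt{|x_1|},\dots,\sqrt{|x_n|})$ and the function $P(t)=f(t_1^2,\dots,t_n^2)$ do have the stated property.

The function $P_\alpha$ also agrees with $f$ at stationary points [10, Theorem 6]. If this is required as well, then the obstruction appears already for $C^\infty$ data in the plane.

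**Proposition 9** *Let $n\ge2$, and suppose that $X$ has a corner of order one. There is $f\in C_c^\infty(\mathbb R^n)$ such that no $C^2$ function $P$ satisfies $\nabla P=0$ and $P=f$ at all stationary points of* (1).

*Proof* A sum of disjoint bumps with rapidly decreasing heights gives $a\in C^\infty(\mathbb R^{n-1},[0,1])$ and points $z^j\to0$ with $\nabla a(z^j)=0$ and $0<a(z^j)\to0$. Apply (12) to $F(z,y)=2a(z)y-y^2$. For large $j$, the points $\Psi(z^j,0)$ and $\Psi(z^j,a(z^j))$ are stationary. Their distance is at most $Ca(z^j)$, and their values differ by $a(z^j)^2$. This is incompatible with (8). □

## 5 Existence of smooth exact penalty functions

In this section $X$ is compact. Let $S$ be the set of stationary points of (1), and put

$$Z=f(S\cap\partial X).$$

Both sets are compact. We show that a smooth exact penalty function can fail to exist only if $Z$ contains an interval. The proof sums countably many functions that do not increase along a common vector field, a device from the theory of Lyapunov functions (see [5]). Minimizers are then compared through two-sided bounds modeled on inequalities (7) and (14) of [10].

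**Theorem 10** *Let $X$ be compact and $f\in C^k(\mathbb R^n)$, where $2\le k\le\infty$. If $Z$ has empty interior, then* (1) *has a $C^k$ exact penalty function.*

*Proof* **Step 1: a descent direction.** Multiplying $f$ by a cutoff equal to $1$ near $X$, we may assume that $f$ has compact support. Let $\Gamma>0$ bound $\|\nabla f\|$ and $\|\nabla^2f\|$, and fix $0<\alpha<1/\Gamma$. For $x\in\mathbb R^n$, write $\bar x=\Pi_X(x)$ and

$$\delta(x)=\|x-\bar x\|,\quad \tau(x)=H_\alpha(\bar x),\quad r(x)=\|\tau(x)-\bar x\|,\quad V(x)=\tau(x)-x.$$

These maps are continuous, and $x\in S$ if and only if $\delta(x)=r(x)=0$. The projection inequality gives $\nabla f(\bar x)^T(\tau(x)-\bar x)\le-r(x)^2/\alpha$. Hence

$$f\circ\tau\le f+\Gamma\delta-\frac{r^2}{2\alpha},\qquad \nabla f^TV\le\Gamma(1+\operatorname{diam}X)\,\delta-\frac{r^2}\alpha.$$

Fix $M>\Gamma(1+\operatorname{diam}X)$ and put $g=f+M\delta$. Then $u=f$ satisfies

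$$f\circ\tau<u+M\delta\quad\text{and}\quad\nabla u^TV<M\delta\qquad\text{on }\mathbb R^n\setminus S. \tag{15}$$

**Step 2: building blocks.** Let $u=f-\eta$ satisfy (15), where $\eta\ge0$ is smooth and has compact support disjoint from $S$. Let $c\notin Z$, and choose $\sigma>0$ with $[c-2\sigma,c+2\sigma]\cap Z=\emptyset$. Take $\phi\in C^\infty(\mathbb R,[0,1])$ with $\phi'>0$ on $(c-\sigma,c+\sigma)$ and $\phi'=0$ elsewhere.

Let $\delta_\epsilon$ be the mollification of $\max\{\delta-\epsilon,0\}$ by a nonnegative kernel supported in the ball of radius $\epsilon$. It is smooth and convex, and $0\le\delta_\epsilon\le\delta\le\delta_\epsilon+2\epsilon$. Put $\psi=\phi\circ(u+M\delta_\epsilon)$. We claim that for all small $\epsilon$, the gradient $\nabla\psi$ has compact support and

$$\phi\circ f\circ\tau\le\psi\le\phi\circ g,\qquad\nabla\psi^TV\le0,\qquad\nabla\psi|_S=0. \tag{16}$$

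The upper bound on $\psi$ is clear. Since $\delta_\epsilon\circ\tau=0$, convexity gives $\nabla\delta_\epsilon^TV\le-\delta_\epsilon$, and so

$$\nabla\psi^TV\le\phi'(u+M\delta_\epsilon)\,(\nabla u^TV-M\delta_\epsilon). \tag{17}$$

Let $Y$ be the compact set where $|u+M\delta-c|\le2\sigma$, and assume $2M\epsilon<\sigma$. We check the remaining assertions on three sets that cover $\mathbb R^n$.

- Outside $Y$, we have $\nabla\psi=0$ and $\psi=\phi\circ(u+M\delta)\ge\phi\circ f\circ\tau$.
- The compact set $Y\setminus\operatorname{int}X$ is disjoint from $S$, by the choice of $\sigma$. For small $\epsilon$, the strict inequalities (15) hold on it with $\delta_\epsilon$ in place of $\delta$. Together with (17), they give (16) there.
- On $\operatorname{int}X$ we have $\delta_\epsilon=\delta=0$, so (15) and (17) apply off $S$. At a point $x\in S\cap\operatorname{int}X$ we have $\tau(x)=x$, $u(x)=f(x)$, and $\nabla u(x)=\nabla f(x)=0$.

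This proves the claim.

**Step 3: summation.** Let $y\notin S$. Take a smooth bump $\chi\ge0$ with $\chi(y)=1$ and with compact support disjoint from $S$. For all small $t>0$, the function $u=f-t\chi$ satisfies (15). Since $Z$ has empty interior, we can choose such a $t$ with $c:=g(y)-t\notin Z$. For small $\epsilon$, (15) and (17) show that the resulting function $\psi$ satisfies $\nabla\psi^TV<0$ at $y$, and hence near $y$.

Countably many of these neighborhoods cover $\mathbb R^n\setminus S$. Keep the corresponding pairs $(\phi,\psi)$. Add one pair with $\eta=0$ for each $c$ in a countable dense subset of $\mathbb R\setminus Z$. Enumerate all these pairs as $(\phi_i,\psi_i)$, $i\ge1$, and put

$$P=\sum_i\lambda_i\psi_i,\qquad\Phi=\sum_i\lambda_i\phi_i,\qquad\lambda_i=\frac{2^{-i}}{1+\|\psi_i\|_{\min\{i,k\}}}.$$

Then $P$ is $C^k$, and $\Phi$ is strictly increasing. We have $\nabla P=0$ on $S$ and $\nabla P^TV<0$ off $S$, which is (S). By (16),

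$$\Phi(f(\tau(y)))\le P(y)\quad(y\in\mathbb R^n),\qquad P(y)\le\Phi(f(y))\quad(y\in X). \tag{18}$$

In particular, $P=\Phi\circ f$ on $S$.

Every local minimizer $x$ of either problem lies in $S$, so $\tau(x)=x$. If $x$ is a local minimizer of (1), then for $y$ close to $x$ the point $\tau(y)\in X$ is close to $x$, and

$$P(y)\ge\Phi(f(\tau(y)))\ge\Phi(f(x))=P(x).$$

If $x$ is a local minimizer of $P$, then for $y\in X$ close to $x$,

$$\Phi(f(y))\ge P(y)\ge P(x)=\Phi(f(x)).$$

This proves (L). The same inequalities, without the restriction that $y$ be close to $x$, prove (G). □

The next lemma consists of Sard-type facts. Its first part is close to results in [1, 6, 13], and we include a proof for completeness.

**Lemma 11** *Let $X$ be compact and $f\in C^k(\mathbb R^n)$, where $2\le k\le\infty$. Then $Z$ has measure zero if*

1. *$n\le3$, or*
2. *$X$ is semialgebraic and $k\ge n-1$.*

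*Proof* Suppose first that $n\le3$. Every point of $\partial X$ has an outward normal ray, so $\partial X$ lies in the image under $\Pi_X$ of the boundary of a large cube. Hence $\partial X$ is covered by the images of finitely many Lipschitz maps $\gamma:[0,1]^2\to X$. Fix one, and put $E=\gamma^{-1}(S)$ and $F=f\circ\gamma$. It suffices to show that $F(E)$ is null.

Taylor's formula at each of two stationary points gives

$$|F(w')-F(w)|\le C\|w'-w\|^2\qquad(w,w'\in E). \tag{19}$$

Covering by squares shows that $F$ maps null subsets of $E$ to null sets. So we need only consider the Lebesgue density points of $E$.

At a density point $w$ we have $\operatorname{dist}(w'',E)=o(\|w''-w\|)$ as $w''\to w$. Fix an integer $m\ge1$. Every $w'\in E$ close enough to $w$ can then be reached from $w$ by $m$ steps between points of $E$, each of length at most $2\|w'-w\|/m$. By (19),

$$|F(w')-F(w)|\le\frac{4C}m\|w'-w\|^2. \tag{20}$$

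Let $E_i$ be the set of $w\in E$ for which (20) holds whenever $w'\in E$ and $\|w'-w\|\le2/i$. Cutting $[0,1]^2$ into $i^2$ equal squares shows that $F(E_i)$ has outer measure at most $8C/m$. The sets $E_i$ increase and cover the density points, so the same bound holds for the image of the set of density points. Letting $m\to\infty$ proves the first case.

In the second case, $\partial X$ is a finite union of $C^\infty$ submanifolds of dimension at most $n-1$ [3]. A stationary point lying on one of them is a critical point of the restriction of $f$ to it. By the Morse–Sard theorem [11], a real $C^k$ function on a manifold of dimension at most $k$ has a null set of critical values. □

We can now state the two thresholds. The first follows at once from Theorems 3 and 10 and Lemma 11.

**Theorem 12** *If $n\le3$, $X\subset\mathbb R^n$ is compact and convex, and $f\in C^k(\mathbb R^n)$ with $2\le k\le\infty$, then* (1) *has a $C^k$ exact penalty function. For every $n\ge4$, some problem* (1) *with $X$ compact and convex and $f$ quadratic has no twice differentiable exact penalty function.*

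**Theorem 13** *Let $X\subset\mathbb R^n$ be a compact convex semialgebraic set with nonempty interior, and let $2\le k\le\infty$. The following statements are equivalent.*

1. *$k\ge n-1$.*
2. *For every $f\in C^k(\mathbb R^n)$, problem* (1) *has a $C^k$ exact penalty function.*
3. *For every $f\in C^k(\mathbb R^n)$ with compact support, problem* (1) *has a $C^2$ exact penalty function.*

*Proof* Statement 1 implies statement 2 by Lemma 11 and Theorem 10, and statement 2 clearly implies statement 3. If $k\le n-2$, then $n\ge4$, and Theorem 6 gives a compactly supported $f\in C^{n-2}\subset C^k$ for which statement 3 fails. □

## 6 Conclusion

Under the hypotheses of [10], the $C^1$ penalty function $P_\alpha$ cannot in general be replaced by a $C^2$ one. For quadratic objectives on compact convex sets, the failure begins exactly in dimension four. On a full-dimensional box or ball, it occurs for some $C^k$ objective, $k\ge2$, exactly when $k\le n-2$.

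Our examples are nonconvex and highly degenerate. Some degeneracy is unavoidable, since by Theorem 10 the boundary stationary values of any such example on a compact set must fill an interval. Theorem 10 is an existence result and does not give a practical formula. It also rescales the stationary values, which Proposition 9 shows to be necessary in general.

Some cases remain open. If only (L) is required, our results settle the case of full-dimensional polytopes for every $k\ge2$ except $k=n-2$, and they do not settle the case of the ball for $2\le k\le n-2$. We also do not know whether the existence results extend to unbounded feasible sets.
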